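# Superefficient estimation of the marginals for an arbitrary known copula: a criterion and rates of convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sup-norm estimation of continuous marginals when the copula is known but arbitrary, in any fixed dimension. A rate faster than $n^{-1/2}$ is attainable if and only if no nonzero deformation of the coordinates has finite Fisher information. The gain is controlled by an exponent $\beta\in[0,1/2]$, defined through the efficiency bounds of Gaussian smoothings of the copula. A polynomial gain is possible if and only if $\beta>0$, and a rank-based estimator attains the rate $n^{-1/(2-2\beta)}$, up to an arbitrarily small loss in the exponent. For every copula this exponent is optimal among rates that persist under Gaussian noise on the probability scale, of known size up to that of the error. Without noise it is optimal for a family of Hölder densities that produces all exponents between $1/2$ and $1$, but not for every copula.

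KEYWORDS: copula, estimation of marginals, Fisher information, minimax rate, superefficient estimation

JEL CODES: C13, C14

## 1. Introduction

Consider a random sample from a multivariate distribution with a known copula and unknown continuous marginals. The marginal empirical distribution functions converge at rate $n^{-1/2}$ and ignore the copula. Klaassen and Wellner (1997) pointed out that one may do better. For smooth copulas, Chen, Fan, and Tsyrennikov (2006), Van den Akker (2007, Chapter 5), and Segers, Van den Akker, and Werker (2010) obtained efficient estimators, which lower the asymptotic variance but leave the rate unchanged. Einmahl and Van den Akker (2011) then constructed one singular copula for which the rate is $\log n/n$. This leaves open which copulas allow superefficient estimation, i.e. a rate faster than $n^{-1/2}$, and what governs the rate.

This paper treats these questions without assumptions on the copula. In Section 2 we smooth the copula at scale $\lambda$ and introduce the resulting efficiency bound $\sigma(\lambda)^2$. An estimator with error below $\lambda$ can use the features of the copula at scale $\lambda$, and these should yield a new estimator with error about $\sigma(\lambda)/\sqrt n$. The main result, in Section 3, is that this improvement is always possible and can be repeated until the two errors nearly meet. Combined with lower bounds, it characterizes superefficiency and polynomial superefficiency, and determines the best rate exponent that tolerates noise. Section 4 contains the proofs of these results.

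Several ideas come from location models. Huber (1964) defined Fisher information through test functions, and Port and Stone (1974) studied the Pitman estimator for general distributions. Gupta, Lee, Price, and Valiant (2022) showed that Gaussian-smoothed Fisher information governs finite-sample location estimation. Our parameter is infinite-dimensional, and the nonlinear terms of a one-step estimator become the main obstacle. We handle them by Taylor expansions with independent pilot estimators, as in Koltchinskii and Li (2023), written in the polar form of Ramshaw (1989). The new step is a contraction for the part of the empirical process that the ranks do not determine (Lemma 4.2).

## 2. The information in a copula

Let $C$ be a $d$-variate copula, $d\ge2$, identified with its probability measure. Let $U\sim C$, and let $Z$ be an independent standard normal vector. Write $\tau(x)=\operatorname{dist}(x,2\mathbb Z)$ for reflection into $[0,1]$, applied coordinatewise. The law $C_\lambda$ of $\tau(U+\lambda Z)$ is again a copula, with $C_0=C$ and $(C_\mu)_\lambda=C_{\sqrt{\mu^2+\lambda^2}}$. For $\lambda>0$ it has a smooth positive density $c_\lambda$ on the closed cube.

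A *deformation* is a field $a(u)=(a_1(u_1),\dots,a_d(u_d))$ in which each $a_j$ is absolutely continuous, with $a_j(0)=a_j(1)=0$ and $a_j'\in L^2[0,1]$. We put $\|a\|_\infty=\max_j\|a_j\|_\infty$ and $\|a\|_2^2=\sum_j\int_0^1a_j^2$. Moving the data along $a$ changes the marginals and preserves the copula. Under $C_\lambda$ this submodel has Fisher information
$$J_\lambda(a)=\int_{[0,1]^d}\frac{(\operatorname{div}(c_\lambda a))^2}{c_\lambda}\,du .$$
Define
$$\sigma(\lambda)=\sup\{\|a\|_\infty: J_\lambda(a)\le1\},\qquad \beta=\liminf_{\lambda\downarrow0}\frac{\log\sigma(\lambda)}{\log\lambda}.$$
Thus $\sigma(\lambda)^2$ is the largest Cramér–Rao bound for a value of a marginal under $C_\lambda$.

A *test function* is a smooth function on $\mathbb R^d$ that is even and 2-periodic in each coordinate. The components of a field are always extended to odd 2-periodic functions. Put $P_\lambda g(u)=\mathbb Eg(u+\lambda Z)$ and
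$$D(f,a)=\int\nabla f\cdot a\,dC,\qquad I(a)=\sup\Big\{D(f,a)^2:\int f^2dC\le1\Big\},$$
where $f$ ranges over test functions. We call $I(a)$ the Fisher information of $a$ under $C$. For a given $\lambda\in(0,1]$ we also use the norms
$$\|f\|_{(k)}^2=\sum_{|\nu|\le k}\lambda^{2|\nu|}\int_{[0,1]^d}(\partial^\nu f)^2\,d(C+\lambda^4\,\mathrm{Leb}).$$
Let $\mathcal S_\lambda$ be the set of test functions $S$ with $\int S^2dC_\lambda\le1$.

Unless stated otherwise, the constants in $\lesssim$ depend only on $d$, on $\epsilon$ where it occurs, and on orders of differentiation. They do not depend on $C$, $n$ or $\lambda$.

**Lemma 2.1** *We have $\|a_j'\|_2^2\le J_\lambda(a)$, and hence $\sigma(\lambda)\le1/2$. For $\lambda\le1$ we have $\sigma(\lambda)^2\ge\lambda/9$, so $0\le\beta\le1/2$. Moreover, for $\lambda\le 1$ and $k\ge1$,*
$$J_\lambda(a)^{1/2}\lesssim\|a'\|_2+\sup_{S\in\mathcal S_\lambda}D(P_\lambda S,a)\lesssim\|a'\|_2+\sup_{\|f\|_{(k)}\le1}D(f,a).\tag{1}$$

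PROOF: Put $V=U+\lambda Z$. Integration by parts and the density of test functions in $L^2(C_\lambda)$ give
$$J_\lambda(a)^{1/2}=\sup_{S\in\mathcal S_\lambda}\mathbb E[\nabla S(V)\cdot a(V)].\tag{2}$$
Restricting $S$ to functions of $u_j$ proves the first claim.

For even 2-periodic $g$, uniformity of $U_j$ gives $\mathbb E[Z_j^{2i}g(U_j+tZ_j)]=\mathbb E[Z_j^{2i}]\int_0^1g$. Gaussian integration by parts now bounds (2), for $a=(a_1,0,\dots,0)$, by $\|a_1\|_2/\lambda+\|a_1'\|_2$. A tent of height 1 and base $\lambda$ yields $\sigma(\lambda)^2\ge\lambda/9$.

We have $D(P_\lambda S,a)=\mathbb E[\nabla S(V)\cdot a(U)]$. With $\Delta_j=a_j(V_j)-a_j(U_j)=\lambda Z_j\int_0^1a_j'(U_j+t\lambda Z_j)\,dt$, we get
$$\mathbb E[\partial_jS(V)\Delta_j]=\mathbb E\big[S(V)\{Z_j\Delta_j/\lambda-a_j'(V_j)\}\big]\le(\sqrt3+1)\|a_j'\|_2 .$$
This commutator estimate, of the type used by DiPerna and Lions (1989), proves the first inequality in (1).

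For bounded measurable $S$, Cauchy–Schwarz applied to the Gaussian kernel gives
$$|\partial^\nu P_\lambda S(u+y)|\lesssim\lambda^{-|\nu|}\,(P_\lambda(S^2)(u))^{1/2},\qquad |y|\le2\lambda.\tag{3}$$
Split $S\in\mathcal S_\lambda$ as $S_1+S_2$, with $S_2=S1\{c_\lambda\circ\tau<\lambda^4\}$. Since $\lambda^4\int_{[0,1]^d} S_1^2\,du\le1$, (3) gives $\|P_\lambda S_1\|_{(k)}\lesssim1$. Since $C_\lambda\{c_\lambda<\lambda^4\}\le\lambda^4$, Hölder's inequality gives
$$|D(P_\lambda S_2,a)|\lesssim\|a\|_\infty\lambda^{-1}\mathbb E[|S_2(V)|\,|Z|]\lesssim\|a\|_\infty\le\|a'\|_2 .$$
This proves the second inequality. □

## 3. The estimator and its rate of convergence

We observe $X^{(i)}=(F_1^{-1}(U^{(i)}_1),\dots,F_d^{-1}(U^{(i)}_d))$, $i=1,\dots,n$, where the $U^{(i)}$ are i.i.d. with law $C$. The minimax risk is
$$R_n(C)=\inf_{\hat F}\ \sup_{F_1,\dots,F_d}\ \mathbb E\max_j\|\hat F_j-F_j\|_\infty ,$$
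over all estimators and all continuous distribution functions $F_j$. Accordingly, $R_n(C_\mu)$ is the risk when noise of known size $\mu$ is added on the probability scale.

Let $E_{n,j}$ be the empirical distribution function of the unobserved $U_j^{(i)}$. Let $\mathcal R_n$ be the finite $\sigma$-field generated by all the ranks. Define
$$G_{n,j}(t)=\mathbb E[E_{n,j}(t)\mid\mathcal R_n],\qquad \tilde F_{n,j}(x)=\inf\{t\in[0,1]:G_{n,j}(t)\ge F^{edf}_{n,j}(x)\},$$
where $F^{edf}_{n,j}$ is the empirical distribution function of the $X_j^{(i)}$. The function $G_{n,j}$ is a continuous distribution function, determined by $C$ and the ranks. Our estimator is the pointwise median of a bounded number of copies of $\tilde F$, computed from disjoint subsamples. It requires no bandwidth.

For $\delta>0$ put
$$N(\delta)=\sup_{\lambda\ge\delta}\frac{\sigma(\lambda)^2}{\lambda^2}.$$
Our main result holds uniformly over all copulas.

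**Theorem 3.1** *Let $C$ be any $d$-variate copula.*

*(a) For $\epsilon\in(0,1)$ there is $n_0=n_0(d,\epsilon)$ such that, if $n\ge n_0$ and $N(\delta)\le n^{1-\epsilon}$, then*
$$R_n(C_\mu)\le\delta\qquad\text{for all }0\le\mu\le\delta .$$

*(b) There are $\kappa>0$ and $n_1$, depending only on $d$, such that*
$$R_n(C_\lambda)\ge\kappa\,\sigma(\lambda)/\sqrt n\qquad\text{for all }n\ge1,\ \lambda>0,$$
$$R_n(C)\ge\kappa\,\sigma(\lambda)/\sqrt n\qquad\text{for }n\ge n_1,\ 0<\lambda\le1/(n^2\log n).$$

To express the consequences for rates, let
$$\gamma=\sup\{g:R_n(C)=O(n^{-g})\},\qquad \gamma^*=\sup\Big\{g:\sup_{0\le\mu\le n^{-g}}R_n(C_\mu)=O(n^{-g})\Big\}.$$
So $\gamma$ is the minimax exponent, and $\gamma^*$ is the best exponent that tolerates noise of the size of the error.

**Theorem 3.2** *Let $C$ be any $d$-variate copula.*

*(i) The following are equivalent:*

- *$R_n(C)=o(n^{-1/2})$;*
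- *$\sigma(\lambda)\to0$ as $\lambda\downarrow0$;*
- *$I(a)=\infty$ for every nonzero deformation $a$.*

*If they fail, then $R_n(C)$ is of exact order $n^{-1/2}$.*

*(ii) We have $\gamma^*=1/(2-2\beta)$.*

*(iii) We have $1/(2-2\beta)\le\gamma\le\min(1,\tfrac12+2\beta)$. In particular, $\gamma>1/2$ if and only if $\beta>0$.*

**Remark 1** Suppose we ask for error at most $\max(\delta,\mu)$ at every noise level $\mu\ge0$. By Theorem 3.1 this requires $n\ge\kappa^2N(\delta)$, and it is possible once $n\ge\max(n_0,N(\delta)^{1/(1-\epsilon)})$. Hence $N(\delta)$ is the required sample size, up to an arbitrarily small power.

**Remark 2** Part (a) does not identify logarithmic factors, so it does not recover the precise rate $\log n/n$ of Einmahl and Van den Akker (2011). We make no claim about the cost of computing $G_{n,j}$.

Three classes of copulas illustrate the theorems.

**Proposition 3.3**

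*(A) For $0<\theta<1$, the copula with density*
$$c(u_1,u_2)=1+\frac{2^\theta-1}{2}\sum_{k\ge1}2^{-\theta k}\cos(2^k\pi u_1)\cos(2^k\pi u_2)$$
*has $\beta=(1-\theta)/2$ and $\gamma=\gamma^*=1/(1+\theta)$.*

*(B) Suppose that, in some integer base $b\ge2$, the vectors of $k$-th digits of $U_1,\dots,U_d$ are i.i.d. over $k$. Suppose also that no directional derivative of the measure $C$, in a nonzero direction, vanishes as a distribution on the open cube. Then $\beta=1/2$ and $\gamma=\gamma^*=1$.*

*(C) Let $U_1$ be uniform. Obtain $U_2$ from it by flipping the binary digits in positions $2^{i-1}<k\le2^i$, for all odd $i$. Then $0<\beta\le1/4$ and $\gamma^*\le2/3$, whereas $\gamma\ge3/4$.*

By (A), every exponent in $(1/2,1)$ occurs for a continuous density with values in $[1/2,3/2]$. The second condition in (B) holds when the support contains no line segment, so (B) covers the copula of Einmahl and Van den Akker (2011), with $b=4$. Finally, (A) and (C) provide two copulas with the same $\beta$ and different $\gamma$. Thus no formula in terms of $\beta$ can replace the inequalities in Theorem 3.2(iii).

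## 4. Proofs

### 4.1 What the ranks leave undetermined

For upper bounds we may take uniform marginals, because $F^{edf}_{n,j}=E_{n,j}\circ F_j$ and the ranks do not depend on the $F_j$. Put
$$\alpha_{n,j}(t)=E_{n,j}(t)-t,\qquad w_n=\mathbb E[\alpha_n\mid\mathcal R_n],\qquad r_n=\alpha_n-w_n .$$
Conditional expectation is an orthogonal projection. Hence each $g\in\{\alpha_{n,j},w_{n,j},r_{n,j}\}$ satisfies
$$\mathbb E\Big(\int_0^1\varphi\,dg\Big)^2\le\frac1n\int_0^1\varphi^2 .\tag{4}$$
Define
$$s_n^2=\sup_{j,t}\mathbb Er_{n,j}(t)^2,\qquad v_k(n)=\sup_{\|f\|_{(k)}\le1}\mathbb ED(f,r_n)^2 .$$
Then $s_n\le n^{-1/2}$. Also $s_{Ln}\le s_n$ for integers $L\ge1$. Indeed, the average of the $w_n$'s of $L$ blocks is $\mathcal R_{Ln}$-measurable, so it cannot predict $\alpha_{Ln}$ better than $w_{Ln}$ does.

**Lemma 4.1** *Let $\eta,\delta\in(0,1]$ and $\max(s_m,1/m)\le\eta\delta$. The pointwise median of $2q+1$ independent copies of $\tilde F_m$ has sup-norm error at most $2\delta$, except with probability at most $K\eta^{q+1}/\delta$, where $K=K(d,q)$.*

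PROOF: Drop the indices. We have $G(t)=t+\alpha(t)-r(t)$. If $\tilde F(t)>t+\delta$, then $G(t+\delta)<E(t)$, that is,
$$r(t+\delta)-\{\alpha(t+\delta)-\alpha(t)\}>\delta .$$
The event $\tilde F(t)<t-\delta$ is treated similarly. Chebyshev's inequality gives
$$\mathbb P\{|\tilde F(t)-t|>\delta\}\le4(s_m^2+\delta/m)/\delta^2\le8\eta .$$
For the median this probability is at most $2^{2q+1}(8\eta)^{q+1}$. As the median is nondecreasing, a union bound over a grid of mesh at most $\delta$ completes the proof. □

The next lemma is the core of the argument.

**Lemma 4.2** *Let $0<\epsilon<1/4$. There are integers $k_0,L_0$, depending only on $d$ and $\epsilon$, with the following property. If*
$$n^{2\epsilon}\max(s_n,1/n)\le\lambda\le1,\tag{5}$$
*then, for $k\ge1$ and every multiple $m$ of $n$,*
$$v_{k+k_0}(L_0m)\lesssim n^{-1}+n^{-2\epsilon}v_k(m).$$

PROOF: Put $\eta=n^{-\epsilon}$ and $\delta=\eta\lambda$, so that $\max(s_m,1/m)\le\eta\delta$ and $\lambda\ge\delta\ge1/n$. Take
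$$p=\lceil(d+5)/(2\epsilon)\rceil,\quad q=\lceil(2p+d+6)/\epsilon\rceil,\quad k_0=p+d+1,\quad L_0=2q+p+2 .$$
Fix $f$ with $\|f\|_{(k+k_0)}\le1$. Sobolev's inequality on cubes of side $\lambda$ gives
$$\sup|\partial^\nu f|\lesssim\lambda^{-|\nu|-d/2-2},\qquad|\nu|\le p+1.\tag{6}$$

Split a sample of size $L_0m$ into blocks of size $m$: there are $2q+1$ base blocks, $p$ pilot blocks, and one evaluation block. Superscripts $1,\dots,p$ refer to the pilot blocks. We construct an $\mathcal R_{L_0m}$-measurable $M$ such that
$$\mathbb E\Big(M-\frac1p\sum_{i=1}^pD(f,r^i)\Big)^2\lesssim n^{-1}+\eta^2v_k(m).\tag{7}$$

This suffices. Averaging over all cyclic shifts of the blocks gives (7) for a new rank statistic, with the average of $D(f,r)$ now taken over all $L_0$ blocks. Adding the average of the blocks' $D(f,w)$ yields a rank statistic that approximates $D(f,\alpha_{L_0m})$ with the same error. The best such approximation has error $D(f,r_{L_0m})$.

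*Step 1: the statistic.* Let $x^0$ be the median estimator from the base blocks, and put $e^0(u)=x^0(u)-u$. Coordinatewise, define
$$x^i=E^i-w^i\circ x^0,\qquad e^i(u)=x^i(u)-u=r^i(u)+\rho^i(u),\qquad\rho^i=w^i-w^i\circ x^0 .$$
For $y^0,\dots,y^p\in\mathbb R^d$ put
$$B(y^0;y^1,\dots,y^p)=\sum_{A\subset\{1,\dots,p\}}\frac{(p-|A|)!}{p!}\,\nabla^{|A|}f(y^0)[\,y^i-y^0:i\in A\,].$$
With $\mathbb P^*$ the empirical measure of the evaluation block, set
$$M=\int B(x^0(u);x^1(u),\dots,x^p(u))\,d\mathbb P^*(u)-\int f\,dC .$$
The value of each $x^i$ at an evaluation point is determined by the pooled ranks, so $M$ is a rank statistic.

By Lemma 4.1, the event $\|e^0\|_\infty>2\delta$ has probability $\lesssim n^{-2p-d-5}$. By (6), $M$ and the $D(f,r^i)$ are always $\lesssim n^{p+d/2+2}$ in absolute value. This event therefore contributes $\lesssim1/n$ to (7). From now on we condition on base blocks with $\|e^0\|_\infty\le2\delta$. The fields $e^1,\dots,e^p$ are then independent.

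*Step 2: two bounds for the pilots.* Put $\bar r^i=P_\lambda r^i$. By (4) and Minkowski's inequality, for every fixed $l\ge0$,
$$\mathbb Ee^i_j(t)^2+\lambda^{2l}\,\mathbb E(\partial^l\bar r^i_j(t))^2\lesssim s_m^2+\delta/m\lesssim\delta^2.\tag{8}$$
Next, let $g$ be any of $\rho^i_j/\lambda$, $(r^i_j-\bar r^i_j)/\lambda$ and $(\bar r^i_j)'$. We claim that, for a random function $\psi$ independent of block $i$,
$$\mathbb E\Big(\int\psi(u)g(u_j)\,dC(u)\Big)^2\lesssim\frac1n\,\mathbb E\int\psi^2dC.\tag{9}$$
Condition on $\psi$, and replace it by its conditional expectation under $C$ given $U_j$. It is then enough to consider $\int_0^1\chi g$ with deterministic $\chi\in L^2[0,1]$. In each case this integral equals $\int\varphi\,dw^i_j$ or $\int\varphi\,dr^i_j$ with $\|\varphi\|_2\lesssim\|\chi\|_2$, so (4) applies:

- For $\rho^i_j/\lambda$, Fubini's theorem gives $|\varphi|\le\lambda^{-1}|\chi|*1_{[-2\delta,2\delta]}$.
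- For $(r^i_j-\bar r^i_j)/\lambda$, the cosine coefficients of $\varphi$ are the sine coefficients of $\chi$ multiplied by $(1-e^{-(\pi l\lambda)^2/2})/(\pi l\lambda)\le1$.
- For $(\bar r^i_j)'$, we have $\varphi=P_\lambda\chi$, with $\chi$ extended to an even periodic function.

*Step 3: expansion of $M$.* On differentiating $B$ with respect to $y^0$ in direction $z$, all terms cancel except
$$\frac1{p!}\nabla^{p+1}f(y^0)[z,y^1-y^0,\dots,y^p-y^0].$$
By (6), (8) and independence, replacing $x^0(u)$ by $u$ in the first argument of $B$ changes $M$ by a term with second moment $\lesssim\eta^{2p+2}\lambda^{-d-4}\le1/n$.

The new integrand is
$$\Theta(u)=f(u)+\frac1p\sum_{i=1}^p\nabla f(u)\cdot e^i(u)+\sum_{|A|\ge2}\frac{(p-|A|)!}{p!}\nabla^{|A|}f(u)[e^i(u):i\in A].$$
By (8), $\mathbb E\int\Theta^2dC\lesssim1$. So replacing $\mathbb P^*$ by $C$ costs $\lesssim1/n$ in second moment. By (9), also $\mathbb ED(f,\rho^i)^2\lesssim1/n$. Hence (7) follows once we show, for $2\le l\le p$, that
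$$\mathbb E\Big(\int\nabla^lf[e^1,\dots,e^l]\,dC\Big)^2\lesssim n^{-1}+\eta^2v_k(m).\tag{10}$$

*Step 4: the multilinear terms.* Replace $e^1,\dots,e^l$ by $\bar r^1,\dots,\bar r^l$, one at a time. Each difference is linear in $\rho^i+r^i-\bar r^i$. Its coefficients $\psi$ are independent of block $i$, and (8) gives $\mathbb E\int\psi^2dC\lesssim\lambda^{-2l}\delta^{2l-2}$. By (9), each difference has second moment $\lesssim\eta^{2l-2}/n$.

Now put $h=\nabla^{l-1}f[\bar r^2,\dots,\bar r^l]$. This is a test function, because each derivative in a coordinate is paired with a factor that is odd in that coordinate. It is independent of block 1. Leibniz' rule, (8) and independence give $\mathbb E\|h\|_{(k)}^2\lesssim\eta^{2l-2}$. With products of fields taken coordinatewise,
$$\nabla^lf[\bar r^1,\dots,\bar r^l]=\nabla h\cdot\bar r^1-\sum_{i=2}^l\nabla^{l-1}f[\bar r^2,\dots,\bar r^1(\bar r^i)',\dots,\bar r^l].$$
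The $i$-th term of the sum is linear in $(\bar r^i)'$. By (8) and (9), its integral has second moment $\lesssim\eta^{2l-2}/n$. The first term integrates to $D(h,r^1)-D(h,r^1-\bar r^1)$. By the definition of $v_k$ and by (9), this has second moment
$$\lesssim(v_k(m)+n^{-1})\,\mathbb E\|h\|_{(k)}^2\lesssim\eta^2(v_k(m)+n^{-1}).$$
This proves (10). □

**Lemma 4.3** *For $0<\epsilon<1/4$ there is an integer $L=L(d,\epsilon)$ such that (5) implies*
$$s_{Ln}\lesssim\sigma(\lambda)/\sqrt n .$$

PROOF: We have $v_1(n)\lesssim s_n^2/\lambda^2\le1$. Applying Lemma 4.2 a total of $\lceil1/(2\epsilon)\rceil$ times gives $k$ and $L$, depending only on $d$ and $\epsilon$, with $v_k(Ln)\lesssim1/n$.

Write $r=r_{Ln}$, fix $j$ and $t_0$, and put
$$s^2=\mathbb Er_j(t_0)^2,\qquad a_l(t)=\mathbb E[r_j(t_0)r_l(t)],\quad l=1,\dots,d.$$
Cauchy–Schwarz and (4), applied to step functions, show that $a$ is a deformation with $\|a'\|_2\lesssim s/\sqrt n$. Moreover,
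$$D(f,a)=\mathbb E[r_j(t_0)D(f,r)]\lesssim\|f\|_{(k)}\,s/\sqrt n .$$
By (1), $J_\lambda(a)^{1/2}\lesssim s/\sqrt n$. Therefore
$$s^2=a_j(t_0)\le\sigma(\lambda)J_\lambda(a)^{1/2}\lesssim\sigma(\lambda)s/\sqrt n. \qquad\square$$

### 4.2 Proof of Theorem 3.1

*Part (a).* We may assume $\delta<1$. For $\mu\le\delta\le\lambda$, the function $\sigma$ belonging to $C_\mu$ takes at $\lambda$ the value $\sigma(\sqrt{\lambda^2+\mu^2})$. It thus suffices to treat $\mu=0$, under the weaker assumption $N(\delta)\le2n^{1-\epsilon}$. Lemma 2.1 then gives $\delta\ge n^{\epsilon-1}/18$.

Take $L$ from Lemma 4.3, applied with $\epsilon/10$. Put $i_0=\lceil5/\epsilon\rceil$, $q=\lceil15/\epsilon\rceil$, and
$$m_i=L^i\Big\lfloor\frac{n}{(2q+1)L^{i_0}}\Big\rfloor,\qquad\lambda_i=\max(\delta,n^{-i\epsilon/5}).$$
We claim that, for large $n$ and $0\le i\le i_0$,
$$\max(s_{m_i},1/m_i)\le n^{-\epsilon/5}\lambda_i .\tag{11}$$
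The bound on $1/m_i$ follows from the lower bound on $\delta$. For $i=0$ use $s_{m_0}\le m_0^{-1/2}$. If (11) holds for some $i<i_0$, then Lemma 4.3 applies with sample size $m_i$ and scale $\lambda_i$. It gives
$$s_{m_{i+1}}\lesssim\sigma(\lambda_i)/\sqrt n\lesssim n^{-\epsilon/2}\lambda_i\le n^{-3\epsilon/10}\lambda_{i+1},$$
which proves (11) for $i+1$.

For large $n$ we have $\lambda_{i_0}=\delta$. Apply Lemma 4.1 with blocks of size $m_{i_0}$, with $\delta/4$ in place of $\delta$, and with $\eta=4n^{-\epsilon/5}$. The resulting risk is at most $\delta/2+O(n^{-2})\le\delta$.

*Part (b).* We use the two-point inequality: if two values of a real parameter differ by $\Delta$, and the corresponding laws of the data are at total variation distance $T$, then the maximal risk is at least $\Delta(1-T)/2$.

Changing a uniform marginal on $[0,1/(4n)]$ only shows that $R_n\gtrsim1/n$ for every copula. So we may assume $\sigma=\sigma(\lambda)\ge n^{-1/2}$.

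By density, there is a smooth deformation $a$, with components compactly supported in $(0,1)$, such that $J_\lambda(a)\le1$ and $|a_j(t_0)|=s\ge\sigma/2$ for some $j,t_0$. Let $\Phi_t$ be its flow, which is the identity outside $(0,1)$ in each coordinate. Let $p_t$ be the density of the image of $C_\lambda$ under $\Phi_t$. It has copula $C_\lambda$ and marginals $\Phi_{-t,j}$.

By the group property, $\|\partial_t\sqrt{p_t}\|_2=J_\lambda(a)^{1/2}/2\le1/2$ for all $t$. For $t_1=1/(2\sqrt n)$, the $n$-fold products of $p_0$ and $p_{t_1}$ are therefore at total variation distance at most $1/4$. Since $\|a_j'\|_2\le1$, we have $|a_j|\ge s/2$ within distance $s^2/4$ of $t_0$. Hence
$$\Delta=|\Phi_{-t_1,j}(t_0)-t_0|\ge\min(t_1s/2,\,s^2/4)\ge\sigma/(16\sqrt n).$$
This proves the first inequality.

For the second, we imitate the noise by random marginals. Put $h=n^{-2}(\log n)^{-1/4}$. With independent standard normal variables $Z_{l,k}$, define, for $l=1,\dots,d$,
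$$\zeta_l((k+y)h)=Z_{l,k}\cos(\pi y/2)+Z_{l,k+1}\sin(\pi y/2),\qquad k=0,1,\dots,\quad0\le y<1 .$$
Each value of $\zeta_l$ is standard normal, and values at points mutually more than $2h$ apart are independent.

With probability $1-o(1)$, all $Z_{l,k}$ that affect $[0,1]$ are bounded by $3\sqrt{\log n}$. On the complementary event replace $\zeta$ by zero. For large $n$ and $\lambda\le1/(n^2\log n)$ we then have $|\lambda\zeta_l'|\le1/2$ and $|\lambda\zeta_l|\le n^{-2}$.

Consider the data $\Phi_t(U^{(i)}+\lambda\zeta(U^{(i)}))$, for $t\in\{0,t_1\}$. Given $\zeta$, they form a sample with copula $C$ and continuous marginals. On $[0,1]$ these marginals are within $n^{-2}$ of $\Phi_{-t,l}$.

Except with probability $O(n^2h+n\lambda)+o(1)=o(1)$, the latent points are more than $2h$ apart in each coordinate and the perturbed points stay in the cube. After averaging over $\zeta$, the law of the data is thus within $o(1)$ of $p_t^{\otimes n}$ in total variation, uniformly in $C$. The two mixtures are at distance at most $1/2$ for large $n$. Hence $R_n(C)\ge\Delta/4-n^{-2}$, and $\Delta\ge1/(16n)$ completes the proof. □

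### 4.3 Proof of Theorem 3.2

*Part (i).* The empirical distribution functions give $R_n(C)=O(n^{-1/2})$. Theorem 3.1(b) gives
$$\liminf_{n\to\infty}\sqrt nR_n(C)\ge\kappa\limsup_{\lambda\downarrow0}\sigma(\lambda).$$
So the order is exactly $n^{-1/2}$ unless $\sigma(\lambda)\to0$.

Suppose that $\sigma(\lambda)\to0$. For $\epsilon=1/5$ and fixed $\lambda\le1$, condition (5) holds for large $n$. By Lemma 4.3, $\sqrt m\,s_m\to0$ along the multiples $m$ of $L$.

Let $\omega_m(h)$ be the largest modulus of continuity of the $\alpha_{m,j}$. Asymptotic equicontinuity and the Dvoretzky–Kiefer–Wolfowitz inequality give $\lim_{h\downarrow0}\limsup_m\sqrt m\,\mathbb E\omega_m(h)=0$. For integer $1/h$,
$$\mathbb E\|r_m\|_\infty\le d(1+1/h)s_m+2\mathbb E\omega_m(h).$$
It follows that $\mathbb E\|r_m\|_\infty=o(m^{-1/2})$.

For $y=\tilde F_{m,j}(t)$ we have $G_{m,j}(y)=E_{m,j}(t)$. Dropping indices,
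$$y-t=\alpha(t)-w(y)=\alpha(t)-\alpha(y)+r(y).$$
The risk of $\tilde F_m$ is therefore at most
$$\mathbb E\|r_m\|_\infty+\mathbb E\omega_m(h)+\mathbb P\{\|\alpha_m\|_\infty+\|w_m\|_\infty>h\}.$$
The last term is $O(1/(mh^2))$. Letting $m\to\infty$ and then $h\downarrow0$ shows that the risk is $o(m^{-1/2})$. As $R_n$ is nonincreasing, $R_n(C)=o(n^{-1/2})$.

Next, suppose that $I(a)<\infty$ for some $a\ne0$. Since $\int(P_\lambda S)^2dC\le1$ for $S\in\mathcal S_\lambda$, (1) shows that $J_\lambda(a)$ stays bounded. So $\sigma(\lambda)\not\to0$.

Conversely, suppose that $\lambda_k\downarrow0$, $J_{\lambda_k}(a^k)\le1$ and $\inf_k\|a^k\|_\infty>0$. The derivatives of the $a^k$ are bounded in $L^2$, so a subsequence converges uniformly to a nonzero deformation $a$. For each test function $f$,
$$\Big(\int\nabla f\cdot a^k\,dC_{\lambda_k}\Big)^2\le\int f^2dC_{\lambda_k}.$$
Since $C_{\lambda_k}\to C$ weakly, we obtain $I(a)\le1$.

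*Parts (ii) and (iii).* If $0<g<1/(2-2\beta)$, then $N(n^{-g})\le n^{g(2-2\beta)+o(1)}\le n^{1-\epsilon}$ for some $\epsilon>0$ and all large $n$. Theorem 3.1(a) gives $\gamma\ge\gamma^*\ge1/(2-2\beta)$.

Choose $\lambda_k\downarrow0$ with $\sigma(\lambda_k)=\lambda_k^{\beta+o(1)}$. If $g>1/(2-2\beta)$ and $n=\lfloor\lambda_k^{-1/g}\rfloor$, then $\lambda_k\le n^{-g}$, while
$$n^gR_n(C_{\lambda_k})\ge n^{g(1-\beta)-1/2+o(1)}\to\infty .$$
This proves (ii).

Taking instead the largest $n$ with $\lambda_k\le1/(n^2\log n)$ gives $R_n(C)\ge n^{-1/2-2\beta+o(1)}$ along a subsequence. Together with $R_n(C)\gtrsim1/n$, this proves (iii). □

### 4.4 Proof of Proposition 3.3

In this subsection constants may depend on the copula. We use $\|a\|_\infty^2\le\|a\|_2\|a'\|_2$ and $\|a'\|_2\lesssim J_\lambda(a)^{1/2}$.

*(A).* Smoothing multiplies the $k$-th coefficient by $e^{-(2^k\pi\lambda)^2}$; call the resulting coefficient $b_k$. Let $J_\lambda(a)\le1$ and $\lambda<1$. Since $1/2\le c_\lambda\le3/2$,
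$$\|a_1\partial_1c_\lambda+a_2\partial_2c_\lambda\|_{L^2([0,1]^2)}\lesssim1 .$$
Take $M=2^m$ with $1\le M\lambda<2$, and integrate against $2\cos(M\pi u_2)\,du_2$. The first term gives $-b_mM\pi\,a_1(u_1)\sin(M\pi u_1)$.

The second term involves integrals of $a_2$ against sines of frequencies $(2^k\pm M)\pi$. Each nonzero such frequency is at least $2^{k-1}\pi$ in absolute value. After integration by parts, the second term is $\lesssim\sum_kb_k\|a_2'\|_2\lesssim1$.

Thus $\|a_1\sin(M\pi\,\cdot)\|_2\lesssim\lambda^{1-\theta}$. Furthermore,
$$\|a_1\|_2^2-2\|a_1\sin(M\pi\,\cdot)\|_2^2=\int_0^1a_1(t)^2\cos(2M\pi t)\,dt\le\|a_1\|_2\|a_1'\|_2/M .$$
By symmetry, $\|a\|_2\lesssim\lambda^{1-\theta}$. Hence $\sigma(\lambda)^2\lesssim\lambda^{1-\theta}$ and $\beta\ge(1-\theta)/2$.

For the converse, add to the uniform first marginal a tent of height $\delta$ and base $\delta^{1-\theta}$. As $c$ is $\theta$-Hölder, the joint density changes by $O(\delta^\theta)$ on a strip of width $\delta^{1-\theta}$. The squared Hellinger distance is $O(\delta^{1+\theta})$, so $R_n(C)\gtrsim n^{-1/(1+\theta)}$. Theorem 3.2 now gives all the equalities.

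*(B).* By assumption, the linear map $g\mapsto\int\nabla g\,dC$ from $C_c^\infty((0,1)^d)$ to $\mathbb R^d$ is onto. Choose $g_j$ that is mapped to the $j$-th unit vector, and extend it 1-periodically. For $\ell=b^{-k}\ge\lambda$ put
$$S(u)=\ell\sum_ja_j(u_j)g_j(u/\ell).$$
With $V=\tau(U+\lambda Z)$, integration by parts gives $\mathbb E[\nabla S(V)\cdot a(V)]\lesssim\ell\|a\|_2J_\lambda(a)^{1/2}$.

Let $\bar a$ be obtained by averaging each $a_j$ over the grid intervals of length $\ell$. Then $\mathbb E|a(V)-\bar a(U)|^2\lesssim\ell^2\|a'\|_2^2$ and $|V-U|\le\lambda|Z|$. Consequently,
$$\mathbb E[\nabla S(V)\cdot a(V)]=\mathbb E\sum_j\bar a_j(U_j)\,\bar a(U)\cdot(\nabla g_j)(U/\ell)+O\Big(\ell\|a\|_2\|a'\|_2+\frac\lambda\ell\|a\|_2^2\Big).$$
Given the grid cell containing $U$, the vector $U/\ell\bmod1$ has law $C$. So the main term equals $\|\bar a\|_2^2\ge\|a\|_2^2-\ell\|a\|_2\|a'\|_2$.

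Choosing $\ell/\lambda$ between two large constants yields $\|a\|_2\lesssim\lambda J_\lambda(a)^{1/2}$. Hence $\sigma(\lambda)^2\lesssim\lambda$, and Theorem 3.2 applies.

*(C).* We first show that $\gamma\ge3/4$. Call the dyadic intervals of length $2^{-2^i}$ the cells of level $i\ge0$, and let $[0,1]$ have level $-1$. Two observations are discordant exactly when the first digit at which their values of $U_1$ differ is a flipped digit.

Let $j$ be maximal with $z=2^{-2^j}\ge n^{\epsilon-1}$, so that $z\le n^{-(1-\epsilon)/2}$. Except with probability at most $(2/z)e^{-nz/2}$, every dyadic interval of length $z/2$ contains a value of $U_1$.

Consider the observations in one cell of level $i-1$, where $0\le i\le j$. Pairs in different cells of level $i$ are all of one type, concordant or discordant. Pairs in opposite halves of one cell of level $i$ are of the other type. The cells of level $i$ are thus the connected components of the graph formed by the pairs of the latter type. By induction, and by counting cells from the left, the ranks reveal the first $2^j$ digits of both coordinates of every observation.

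Estimate a marginal at an observation by the left endpoint of its cell, plus $1/n$ times its rank within that cell. Extend the estimate to a step function. The error is at most $\omega_n(z)$ plus the maximal spacing. By Bernstein's inequality its expectation is $O(\sqrt{z\log n/n})$. Letting $\epsilon\downarrow0$ gives $\gamma\ge3/4$, and hence $\beta>0$.

To bound $\beta$ from above, take $j$ odd and put $z=2^{-2^j}$, $\ell=z^2$ and $\lambda=\ell^{1-\epsilon}$, with $0<\epsilon<1/2$. Almost surely, the event $Q=\{U_1<z\}$ coincides with $\{z_0\le U_2<z_0+z\}$ for some $z_0$. The digits in positions $2^j<k\le2^{j+1}$ are not flipped. So, given $Q$,
$$U=(\ell H,\ z_0+\ell H)+\ell Y,$$
with $H$ uniform on $\{0,\dots,1/z-1\}$ and $Y\in[0,1]^2$ independent of $H$.

Let $\chi$ be a smooth bump of height 1, supported in $[z/4,3z/4]$, with $|\chi^{(i)}|\lesssim z^{-i}$. Take $a=(\chi(u_1),\chi(u_2-z_0))$, so that $\|a'\|_2\lesssim z^{-1/2}$. For $S\in\mathcal S_\lambda$ put
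$$\varphi(t)=\mathbb E\,P_\lambda S\big((t,z_0+t)+\ell Y\big).$$
By (3) and Cauchy–Schwarz, $\int_0^z|\varphi^{(i)}|\lesssim\lambda^{-i}z^{1/2}$ and $\int_Q|\nabla P_\lambda S|\,dC\lesssim\lambda^{-1}z^{1/2}$. On $Q$ we have $a(U)=\chi(\ell H)(1,1)+O(\ell/z)$, and $a(U)=0$ elsewhere. Therefore
$$D(P_\lambda S,a)=\ell\sum_k\chi(\ell k)\varphi'(\ell k)+O(z^{-1/2}).$$

By the Euler–Maclaurin formula of order $p$, this Riemann sum differs from $\int\chi\varphi'=-\int\chi'\varphi=O(z^{-1/2})$ by $O(\ell^p\lambda^{-p-1})$. The latter is bounded when $p\ge1/\epsilon$. Now (1) gives $J_\lambda(a)\lesssim1/z$, and so $\sigma(\lambda)^2\gtrsim z=\lambda^{1/(2-2\epsilon)}$. Letting $j\to\infty$ and then $\epsilon\downarrow0$ yields $\beta\le1/4$, and Theorem 3.2(ii) gives $\gamma^*\le2/3$. □
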